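\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\bf Why does gradient extrapolation tolerate bias?\\
A Short Proof by Shifting the Prox-Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle-switching methods of Gupta and Li (2026) rest on a convergence theorem for stochastic gradient extrapolation (SGE) under persistent bias and state-dependent variance. Their proof first derives a recursion for the whole trajectory and then controls the accumulated bias by a self-bounding argument.

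We prove the theorem one iteration at a time. The SGE subproblem contains two quadratic terms. We move the bias into the center of one, and the extrapolation and noise into the center of the other. Comparing the minimizer of the subproblem with the optimal solution then gives a one-step inequality for a three-term potential, and summing it finishes the proof. The algorithm, parameters and assumptions are unchanged. The residual-variance constant improves from $192$ to $30$, and the bias constant from $216$ to $156$.
\end{abstract}

\section{Introduction}

Gradients computed from inexpensive data, such as records completed by a language model, are both noisy and systematically wrong. \citet{GL} study when an optimizer should switch from such a source to a better one. Their basic analytical result, Theorem~1 of their paper, states that SGE converges at an accelerated rate down to a floor set by the bias, and that this floor does not grow with the number of iterations. Their explicit stage costs, break-even prices and certification subroutine are derived from it.

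Since the floor does not depend on the length of the run, it is natural to ask: \emph{can each iteration pay for its own bias?} We show that it can, and that the same observation removes most of the bookkeeping caused by extrapolation.

\paragraph{Framework.}
Consider $f^*:=\min_{x\in X}f(x)$, where $X\subseteq\R^d$ is closed and convex and the differentiable function $f:\R^d\to\R$ satisfies, for some $0<\mu\le L$ and all $x,y$,
\[
\tfrac{\mu}{2}\|x-y\|^2\le f(x)-f(y)-\inner{\nabla f(y)}{x-y}\le\tfrac L2\|x-y\|^2 .
\]
At $x\in X$, an oracle returns $\cG(x,\xi)$ with mean $g(x)$, where
\begin{equation}\label{eq:oracle}
\|g(x)-\nabla f(x)\|\le\cB,\qquad
\E\|\cG(x,\xi)-g(x)\|^2\le\cL[f(x)-f^*]+\sigma_*^2 .
\end{equation}

\subsection{Contributions}
\begin{itemize}
\item \textbf{One inequality per iteration.} The original proof sums over the trajectory, splits the remainder into a smoothness part and a noise part, offsets the cross terms in each against the movement of the iterates, and treats boundary terms at both ends. We replace this with Proposition~\ref{prop:step}, which follows from completing two squares. After the first iteration, no movement term is used.

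\item \textbf{No accumulated bias.} The original recursion leaves a weighted sum of distances to the optimum, which requires a second, self-bounding argument. In our proof the bias meets only the output iterate, whose distance is controlled by its objective gap. One application of Young's inequality disposes of it.

\item \textbf{The full theorem, with smaller constants.} We obtain all of its conclusions, including the bound for an optimum on the boundary of $X$. Our bound holds from the first iteration and makes the dependence on the stepsize explicit.
\end{itemize}

\subsection{Related work}

\paragraph{Gradient extrapolation.}
The method goes back to \citet{LZ}. \citet{IJLL} analyze it for unbiased oracles with state-dependent variance, and we use their idea of charging that variance to surplus objective gaps. The variant studied here, its parameters and the theorem are due to \citet{GL}, whose proof is the only earlier one we know. The convexity estimate \eqref{eq:avg} below is common to these analyses. It also underlies the treatment of acceleration as averaging combined with optimism \citep{Cut,JRGS}.

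\paragraph{Corrected iterates and inexact gradients.}
Correcting an iterate by a difference of gradients is the device of \citet{Tseng}. Such auxiliary sequences are well known for optimistic methods in monotone problems \citep{Popov,HIMM,MT,BSCB}, and our $w_t$ is a weighted version of them. It is also standard to trade gradient error against strong convexity; see \citet{VGDS} for accelerated methods. What we add is the way these devices are combined: the two prox-centers of SGE receive different errors, so that each error is measured against a quantity that can absorb it.

\subsection{Notation and organization}
Norms are Euclidean, and $x^*$ is the minimizer of $f$ over $X$. We use two textbook facts. First, $\nabla f$ is $L$-Lipschitz and
\begin{equation}\label{eq:coco}
\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\inner{\nabla f(y)}{x-y}
\end{equation}
\citep[Theorem~2.1.5]{Nes}. Like the original proof, ours uses this only at points of $X$. Second, if $z$ minimizes a $c$-strongly convex function $\psi$ over $X$, then
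\begin{equation}\label{eq:growth}
\psi(z)+\tfrac c2\|z-x\|^2\le\psi(x)\qquad\text{for all }x\in X .
\end{equation}
Section~\ref{sec:result} states the theorem and compares it with the original statement. Section~\ref{sec:proof} contains the entire proof.

\section{Biased SGE: the convergence guarantee}\label{sec:result}

Algorithm~\ref{alg:sge} is Algorithm~2 of \citet{GL}. For $t\ge0$ it uses the mini-batch estimator $G_t(\cdot)=\frac1m\sum_{i=1}^m\cG(\cdot,\xi_{t,i})$, where all samples $\xi_{t,i}$ are independent copies of $\xi$.

\begin{algorithm}[h]
\caption{Stochastic gradient extrapolation}\label{alg:sge}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_{-1}=x_0=z_0\in X$.
\FOR{$t=1,2,\ldots$}
\STATE $\widetilde G_t\gets(1+\alpha_t)G_{t-1}(x_{t-1})-\alpha_tG_{t-1}(x_{t-2})$.
\STATE $z_t\gets\arg\min_{z\in X}\{\inner{\widetilde G_t}{z}+\frac{\mu\alpha_t}{2}\|z-x_{t-1}\|^2+\frac{\eta_t}{2}\|z-z_{t-1}\|^2\}$.
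\STATE $x_t\gets(z_t+\tau_tx_{t-1})/(1+\tau_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Biased SGE; cf.\ Theorem~1 of \citealp{GL}]\label{thm:main}
Run Algorithm~\ref{alg:sge} with
\[
\alpha_t=\tfrac{t-1}{t},\quad \tau_t=\tfrac{t-1}{3},\quad
\eta_t=\tfrac{\eta}{t}+\tfrac{\mu}{2}\max\{t-3,0\},\quad
\eta\ge\max\Big\{24L,\ \tfrac{54\cL}{m}+\tfrac{162\cL^2}{\mu m^2}\Big\}.
\]
Then, for every $k\ge1$,
\begin{equation}\label{eq:rate}
\E[f(x_k)-f^*]\le\frac{3\eta\|x_0-x^*\|^2}{k(k+2)}+\frac{f(x_0)-f^*}{6k(k+2)}
+\frac{30\sigma_*^2}{\mu m(k+2)}+\frac{156\cB^2}{\mu}.
\end{equation}
Suppose also that $\eta\le\bar\eta:=24L+\frac{54\cL}{m}+\frac{162\cL^2}{\mu m^2}$, that $\nabla f(x^*)=0$, and that $\|x_0-x^*\|\le R$. Then
\begin{equation}\label{eq:rate2}
\E[f(x_k)-f^*]\le\Big(73L+\frac{162\cL}{m}+\frac{486\cL^2}{\mu m^2}\Big)\frac{R^2}{k(k+2)}
+\frac{30\sigma_*^2}{\mu m(k+2)}+\frac{156\cB^2}{\mu}.
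\end{equation}
If, moreover, $m=1$ and $k\ge\max\big\{98\sqrt{L/\mu},\,144\sqrt{\cL/\mu},\,102\cL/\mu,\,480\sigma_*^2/(\mu^2R^2)\big\}$, then
\begin{equation}\label{eq:contract}
\E\|x_k-x^*\|^2\le\frac2\mu\E[f(x_k)-f^*]\le\frac{R^2}{4}+\frac{312\cB^2}{\mu^2}.
\end{equation}
\end{theorem}

\noindent\textit{Proof sketch.}
We track a weighted objective gap plus the weighted squared distances from the two prox-centers to $x^*$. With exact gradients, this potential decreases by at least $\frac t3[f(x_t)-f^*]$ from time $t$ to time $t+1$. Bias displaces one center, which uses up a quarter of the decrease. Noise displaces the other, and its state-dependent part uses up the remaining three quarters. The other error terms are simply summed.

\paragraph{Comparison with the original statement.}
Since $3\bar\eta=72L+162\cL/m+486\cL^2/(\mu m^2)$, for $\eta\le\bar\eta$ and $R=\|x_0-x^*\|$ the bounds \eqref{eq:rate}--\eqref{eq:contract} imply the three bounds of \citet{GL}. Theirs have $\frac29,192,216,3072,432$ in place of $\frac16,30,156,480,312$.

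Their statement leaves the condition $\eta\le\bar\eta$ implicit, and their proof uses it in the definition of $\Gamma_k$. Some upper bound is necessary for a rate that does not involve $\eta$. For $f(x)=x^2/2$ on $\R$, an exact oracle and $x_0=1$, we have $f(x_{20})\to\frac12$ as $\eta\to\infty$, whereas the right-hand side of \eqref{eq:rate2} is $\frac{73}{440}$. Inequality \eqref{eq:rate} needs no upper bound on $\eta$.

\section{Shifted prox-centers: a one-step analysis}\label{sec:proof}

Translate so that $x^*=0$ and $f^*=0$, and write $f_t:=f(x_t)$ and $p_t:=(t+1)\eta_{t+1}$. Thus
\begin{equation}\label{eq:p}
p_0=p_1=\eta,\qquad p_t=\eta+\tfrac\mu2(t+1)(t-2)\quad(t\ge2),\qquad\text{and so}\qquad p_{t+1}\le p_t+\mu t .
\end{equation}
For $t\ge0$, split the search direction into gradient, extrapolation, bias and noise:
\begin{equation}\label{eq:split}
(t+1)\widetilde G_{t+1}=(2t+1)G_t(x_t)-tG_t(x_{t-1})=(t+1)\nabla f(x_t)+d_t+b_t+\zeta_t,
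\end{equation}
where
\begin{align*}
d_t&:=t[\nabla f(x_t)-\nabla f(x_{t-1})],\\
b_t&:=(2t+1)(g-\nabla f)(x_t)-t(g-\nabla f)(x_{t-1}),\\
\zeta_t&:=(2t+1)(G_t-g)(x_t)-t(G_t-g)(x_{t-1}).
\end{align*}
Define the corrected center $w_t:=z_t-d_t/p_t$, which need not lie in $X$, and the potential
\[
\Phi_t:=\frac{t(t+2)}{3}f_t+\frac{\mu t}{2}\|x_t\|^2+\frac{p_t}{2}\|w_t\|^2 .
\]

\begin{proposition}[One-step inequality]\label{prop:step}
On every sample path and for every $t\ge1$,
\begin{equation}\label{eq:step}
\Phi_{t+1}\le\frac{t(t+1)}{3}f_t+\frac{\mu t}{2}\Big\|x_t-\frac{b_t}{\mu t}\Big\|^2
+\frac{p_t}{2}\Big\|w_t-\frac{\zeta_t}{p_t}\Big\|^2 .
\end{equation}
Moreover, $\Phi_1\le\eta\|x_0\|^2+\frac{3}{2\eta}\|b_0+\zeta_0\|^2$.
\end{proposition}

We deduce the theorem first and prove the proposition afterwards.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $F_t:=\E f_t\ge0$, $\ell:=\cL/m$ and $s^2:=\sigma_*^2/m$. All expectations below are finite, by induction on $t$, because $f$ grows at most quadratically and projection onto $X$ is nonexpansive.

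\paragraph{1$^\circ$. Bias.}
For $t\ge1$ we have $\|b_t\|\le(3t+1)\cB\le4t\cB$, and $\frac\mu2\|x_t\|^2\le f_t$ by \eqref{eq:growth}. Young's inequality $\|u-v\|^2\le\frac{13}{12}\|u\|^2+13\|v\|^2$ therefore gives
\begin{equation}\label{eq:bias}
\frac{\mu t}{2}\Big\|x_t-\frac{b_t}{\mu t}\Big\|^2\le\frac{\mu t}{2}\|x_t\|^2+\frac{t}{12}f_t+\frac{104\,t\cB^2}{\mu}.
\end{equation}

\paragraph{2$^\circ$. Noise.}
The choice of $\eta$ ensures
\begin{equation}\label{eq:plower}
2p_t\ge\mu(t^2-t+46)\qquad\text{and}\qquad p_t\ge18(t+2)\ell .
\end{equation}
The first bound follows from $\eta\ge24\mu$. The second is the AM--GM inequality. For $t\ge3$ it gives $p_t\ge54\ell+162\ell^2/\mu+\frac\mu2(t-1)^2\ge54\ell+18(t-1)\ell$, and for $t\le2$ it gives $2p_t\ge54\ell+162\ell^2/\mu+24\mu\ge144\ell$.

The points $x_{t-1},x_t,w_t$ are determined before the batch $G_t$ is drawn. Hence $\E\inner{w_t}{\zeta_t}=0$. Also, by \eqref{eq:oracle} and $\|u-v\|^2\le\frac32\|u\|^2+3\|v\|^2$,
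\[
\E\|\zeta_t\|^2\le\tfrac32(2t+1)^2(\ell F_t+s^2)+3t^2(\ell F_{t-1}+s^2).
\]
For $t\ge1$ we have $(2t+1)^2\le4t(t+2)$, and the coefficient of $s^2$ is $9t^2+6t+\frac32\le10(t^2-t+46)$. So \eqref{eq:plower} yields
\begin{equation}\label{eq:noise}
\frac{p_t}{2}\E\Big\|w_t-\frac{\zeta_t}{p_t}\Big\|^2-\frac{p_t}{2}\E\|w_t\|^2
=\frac{\E\|\zeta_t\|^2}{2p_t}
\le\frac t6F_t+\frac{t^2}{12(t+2)}F_{t-1}+\frac{10s^2}{\mu}.
\end{equation}

\paragraph{3$^\circ$. Summation.}
Substituting \eqref{eq:bias} and \eqref{eq:noise} into the expectation of \eqref{eq:step} gives
\[
\E\Phi_{t+1}\le\E\Phi_t-\frac{t}{12}F_t+\frac{t^2}{12(t+2)}F_{t-1}+\frac{10s^2+104\,t\cB^2}{\mu}\qquad(t\ge1).
\]
Since $\E\|b_0+\zeta_0\|^2\le\cB^2+\ell f_0+s^2$ and $\eta\ge\max\{24\mu,54\ell\}$, the proposition also gives
\[
\E\Phi_1\le\eta\|x_0\|^2+\frac{f_0}{36}+\frac{s^2+\cB^2}{\mu}.
\]
Add to this the recursions for $t=1,\dots,k-1$. For $t\ge2$ we have $\frac{t^2}{t+2}\le t-1$, so the term in $F_{t-1}$ is absorbed by the negative term of the preceding recursion. For $t=1$ it equals $f_0/36$. Therefore
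\[
\frac{k(k+2)}{3}F_k\le\E\Phi_k\le\eta\|x_0\|^2+\frac{f_0}{18}+\frac{10ks^2+52k^2\cB^2}{\mu},
\]
which proves \eqref{eq:rate}. If $\nabla f(x^*)=0$, then $f_0\le LR^2/2$, and \eqref{eq:rate2} follows from $\eta\le\bar\eta$. For $m=1$ and $k$ as stated, the terms of \eqref{eq:rate2} other than the bias term sum to at most
\[
\big(\tfrac{73}{98^2}+\tfrac{162}{144^2}+\tfrac{486}{102^2}+\tfrac{30}{480}\big)\mu R^2
\le\big(\tfrac1{128}+\tfrac1{128}+\tfrac3{64}+\tfrac1{16}\big)\mu R^2=\tfrac18\mu R^2 .
\]
With $\frac\mu2\|x_k\|^2\le f_k$, this proves \eqref{eq:contract}.\qed

\subsection{Proof of Proposition~\ref{prop:step}}

\paragraph{1$^\circ$. Averaging.}
For $t\ge1$ we have $z_t=x_t+\frac{t-1}{3}(x_t-x_{t-1})$. Bound $\inner{\nabla f(x_t)}{x_t}$ by strong convexity and $\inner{\nabla f(x_t)}{x_t-x_{t-1}}$ by \eqref{eq:coco} to get
\begin{equation}\label{eq:avg}
t\inner{\nabla f(x_t)}{z_t}\ge tf_t+\frac{\mu t}{2}\|x_t\|^2+\frac{t(t-1)}{3}(f_t-f_{t-1})+\frac{t-1}{6Lt}\|d_t\|^2 .
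\end{equation}
Expanding $\|w_t\|^2$ in $\Phi_t$ and using $t\nabla f(x_t)-d_t=t\nabla f(x_{t-1})$, we can rewrite this as
\begin{equation}\label{eq:phi}
\Phi_t\le\frac{t(t-1)}{3}f_{t-1}+t\inner{\nabla f(x_{t-1})}{z_t}+\frac{p_t}{2}\|z_t\|^2
+\Big(\frac1{2p_t}-\frac{t-1}{6Lt}\Big)\|d_t\|^2 .
\end{equation}
For $t\ge2$ the last term is nonpositive, because $p_t\ge6L$.

\paragraph{2$^\circ$. The proximal step.}
Let $t\ge1$. Multiply the objective defining $z_{t+1}$ by $t+1$, insert \eqref{eq:split}, and complete the squares. This shows that $z_{t+1}$ minimizes over $X$ the function
\[
\psi(z)=(t+1)\inner{\nabla f(x_t)}{z}
+\frac{\mu t}{2}\Big\|z-\Big(x_t-\frac{b_t}{\mu t}\Big)\Big\|^2
+\frac{p_t}{2}\Big\|z-\Big(w_t-\frac{\zeta_t}{p_t}\Big)\Big\|^2 ,
\]
which is $p_{t+1}$-strongly convex by \eqref{eq:p}. The two squares are nonnegative, so \eqref{eq:phi} at time $t+1$, followed by \eqref{eq:growth}, gives
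\[
\Phi_{t+1}-\frac{t(t+1)}{3}f_t\le\psi(z_{t+1})+\frac{p_{t+1}}{2}\|z_{t+1}\|^2\le\psi(0).
\]
This is \eqref{eq:step}.

\paragraph{3$^\circ$. The first iterate.}
Put $e=b_0+\zeta_0$. The point $x_1=z_1$ minimizes $\inner{\nabla f(x_0)+e}{z}+\frac\eta2\|z-x_0\|^2$ over $X$. Since $\|d_1\|\le L\|x_1-x_0\|$, the last term of \eqref{eq:phi} at $t=1$ is at most $\frac\eta4\|x_1-x_0\|^2$. Thus \eqref{eq:phi} and \eqref{eq:growth} give
\[
\Phi_1\le\frac\eta2\|x_0\|^2-\inner{e}{x_0}-\inner{e}{x_1-x_0}-\frac\eta4\|x_1-x_0\|^2
\le\eta\|x_0\|^2+\frac{3}{2\eta}\|e\|^2 ,
\]
where the last step applies Young's inequality to each inner product.\qed

\section{Concluding remarks}
The regularizer $\frac{\mu\alpha_t}{2}\|z-x_{t-1}\|^2$, which \citet{GL} added to exploit strong convexity, also explains why the bias does not accumulate. Its weight $\mu t$ in $\psi$ grows at the same rate as $b_t$, so the bias never moves its center by more than $4\cB/\mu$.

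Completing squares is a Euclidean operation. That suffices for Theorem~\ref{thm:main}, but the argument does not cover the non-Euclidean setting that \citet{IJLL} treat for unbiased oracles. A Bregman version of Proposition~\ref{prop:step} would be a natural next step.

\begin{thebibliography}{99}

\bibitem[B\"ohm et~al.(2022)]{BSCB}
A.~B\"ohm, M.~Sedlmayer, E.~R. Csetnek, and R.~I. Bo\c{t}.
Two steps at a time---taking GAN training in stride with Tseng's method.
\emph{SIAM Journal on Mathematics of Data Science}, 4(2):750--771, 2022.

\bibitem[Cutkosky(2019)]{Cut}
A.~Cutkosky.
Anytime online-to-batch, optimism and acceleration.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1903.00974.

\bibitem[Gupta and Li(2026)]{GL}
S.~Gupta and T.~Li.
When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles.
arXiv:2610.21139, 2026.

\bibitem[Hsieh et~al.(2019)]{HIMM}
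Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos.
On the convergence of single-call stochastic extra-gradient methods.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1908.08465.

\bibitem[Ilandarideva et~al.(2025)]{IJLL}
S.~Ilandarideva, A.~Juditsky, G.~Lan, and T.~Li.
Accelerated stochastic approximation with state-dependent noise.
\emph{Mathematical Programming}, 213:239--280, 2025.

\bibitem[Joulani et~al.(2020)]{JRGS}
P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari.
A simpler approach to accelerated optimization: iterative averaging meets optimism.
In \emph{International Conference on Machine Learning}, PMLR 119:4984--4993, 2020.

\bibitem[Lan and Zhou(2018)]{LZ}
G.~Lan and Y.~Zhou.
Random gradient extrapolation for distributed and stochastic optimization.
\emph{SIAM Journal on Optimization}, 28(4):2753--2782, 2018.

\bibitem[Malitsky and Tam(2020)]{MT}
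Y.~Malitsky and M.~K. Tam.
A forward-backward splitting method for monotone inclusions without cocoercivity.
\emph{SIAM Journal on Optimization}, 30(2):1451--1472, 2020.

\bibitem[Nesterov(2004)]{Nes}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Popov(1980)]{Popov}
L.~D. Popov.
A modification of the Arrow--Hurwicz method for search of saddle points.
\emph{Mathematical Notes}, 28(5):845--848, 1980.

\bibitem[Tseng(2000)]{Tseng}
P.~Tseng.
A modified forward-backward splitting method for maximal monotone mappings.
\emph{SIAM Journal on Control and Optimization}, 38(2):431--446, 2000.

\bibitem[Vasin et~al.(2021)]{VGDS}
A.~Vasin, A.~Gasnikov, P.~Dvurechensky, and V.~Spokoiny.
Accelerated gradient methods with absolute and relative noise in the gradient.
arXiv:2102.02921, 2021.

\end{thebibliography}
\end{document}
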